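# THE SMALL-UPDATE BOUND FOR THE SEMIDEFINITE LINEAR COMPLEMENTARITY PROBLEM IS OPTIMAL AMONG RANDOMIZED NEWTON-SYSTEM ALGORITHMS AT MODERATE ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small-update primal-dual algorithms reduce the gap of a monotone semidefinite linear complementarity problem of order $n$ from $n\mu^0$ to $\epsilon$ with $O(\sqrt n\log(n\mu^0/\epsilon))$ Newton systems. We prove that this is optimal, up to an absolute constant factor, among all randomized algorithms that access the linear transformation only by solving Newton systems. The result holds for large $n$ and $\log 2\le\log(n\mu^0/\epsilon)\le n^{1/50}$. Scalings and right-hand sides are arbitrary, the systems are solved exactly, and no neighborhood of the central path is imposed. The bound persists with $m$ right-hand sides per iteration, provided that $m\log(n\mu^0/\epsilon)\le n^{1/50}$.

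**MSC 2020.** 90C33, 90C51, 90C60.

**Keywords.** Semidefinite linear complementarity problems, interior point methods, randomized algorithms, oracle complexity, lower bounds.

## 1. INTRODUCTION

Denote by $\mathbb S^n$ the real symmetric matrices of order $n$. Given a linear map $L$ on $\mathbb S^n$ and $Q\in\mathbb S^n$, the semidefinite linear complementarity problem (SDLCP) asks for a point of

$$\mathcal F=\{(X,Y):\ Y=L(X)+Q,\ X\succeq0,\ Y\succeq0\}$$

at which the gap $\operatorname{Tr}(XY)$ vanishes.

Interior point methods for monotone $L$ go back to Kojima, Shindoh and Hara [9]. Following Peng, Roos and Terlaky [13], Achache and Boudiaf [1] analyzed long and small updates with the Nesterov-Todd (NT) direction. Their better bound, $O(\sqrt n\log(n\mu^0/\epsilon))$, belongs to small updates. It is natural to ask whether some other use of Newton systems improves either of its two factors.

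The classical lower bounds restrict the way in which the iterates move. Todd and Ye [17] obtained $\Omega(n^{1/3})$ for long-step methods in linear programming. Other bounds concern methods that stay in a neighborhood of the central path [2, 5] or take short steps in the local metric [12]. They leave open the use of new directions, random probing, or combinations of all earlier directions. Smaller iteration counts are indeed possible under special structure [16, 19] or with more powerful iterations [8].

In this paper we determine the exact order of the number of Newton systems for accuracies $\exp(-n^{1/50})\le\epsilon/(n\mu^0)\le1/2$ and large $n$. In this range, **every randomized algorithm that accesses $L$ only through Newton systems needs $\Omega(\sqrt n\log(n\mu^0/\epsilon))$ of them in the worst case** (Theorem 10). No logarithmic factor is lost, and the range contains all inverse polynomial accuracies. The theorem counts linear systems, not arithmetic operations.

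Our hard problem is a chain of hidden rank-two matrices masked by Gaussian noise. Hidden chains originate in oracle complexity [11, 20]. Gaussian masks and matrix-vector lower bounds appear in [3, 15], and tight randomized bounds for linear equations in [4, 14]. We also use Hermite expansions of likelihood ratios [10] and the way of composing probability bounds known from differential privacy [6].

Two difficulties are specific to a tight bound here. First, with $T$ queries each of the $T$ links may change the observations by about $T/n$ in total variation, and these errors cannot simply be added once $T>\sqrt n$. We compose multiplicative bounds on rare events instead. Second, an exact Newton system involves all powers of the hidden map. We imitate it by a constant number of rounds of matrix-vector products.

Section 2 defines Newton systems and the hard problem. Section 3 contains the class of algorithms, its analysis and the iteration bounds. Section 4 concludes.

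Our notation is as follows. The space $\mathbb S^n$ has dimension $N=n(n+1)/2$ and inner product $\langle A,B\rangle=\operatorname{Tr}(AB)$. The symbol $\|\cdot\|$ denotes the Euclidean norm on vectors and on $\mathbb S^n$, and the operator norm for maps on $\mathbb S^n$. The $L^p$ norm of a random variable is $\|\cdot\|_p$. We write $I$ for the identity matrix, $\mathrm{Id}$ for the identity map, and $A\otimes B$ for the map $X\mapsto\langle B,X\rangle A$. The orthogonal projector on $V$ is $\Pi_V$, and $\Pi_V^\perp=\mathrm{Id}-\Pi_V$. The letters $C,c$ denote positive absolute constants, and $n$ is always sufficiently large. All strategies are measurable, and all $o(1)$ terms are uniform over them.

## 2. NEWTON SYSTEMS AND A RANDOM MONOTONE SDLCP

We work under two assumptions.

**Hypothesis 1.** $L$ is monotone: $\langle L(X),X\rangle\ge0$ for all $X$.

**Hypothesis 2.** $Q=I-L(I)$.

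Thus $(I,I)$ is a known point of the central path, with $\mu^0=1$ and gap $n$.

Call a pair $(\Phi,\Psi)$ of linear maps on $\mathbb S^n$ *admissible* if $\Phi+\Psi L$ is nonsingular for every monotone $L$. A *Newton system* is a system

$$\Delta Y=L(\Delta X),\qquad \Phi(\Delta X)+\Psi(\Delta Y)=R\tag{1}$$

with $(\Phi,\Psi)$ admissible and $R\in\mathbb S^n$. The pair $(\mathrm{Id},\Psi)$ is admissible whenever $\Psi$ is self-adjoint and positive definite. This covers the NT system with any scaling matrix. The pair $(\mathrm{Id},0)$ evaluates $L$.

If $\|U\|<1$, the Cayley transform $L=(\mathrm{Id}-U)(\mathrm{Id}+U)^{-1}$ is monotone. Its graph consists of the pairs $(A+B,A-B)$ with $B=UA$.

**LEMMA 1.** *In these variables, (1) takes the form*

$$A=DB+r,\qquad B=UA,\tag{2}$$

*where $D$ and $r$ do not depend on $U$, and $\|D\|\le1$.*

*Proof.* Taking $L=\mathrm{Id}$ shows that $\Phi+\Psi$ is invertible. So (2) holds with $D=(\Phi+\Psi)^{-1}(\Psi-\Phi)$ and $r=(\Phi+\Psi)^{-1}R$. Suppose that $A=DB$ and $\|A\|>\|B\|$. Then $U=B\otimes A/\|A\|^2$ has norm less than one and makes (2) singular, contrary to admissibility. $\square$

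Fix the parameters

$$T=\lfloor n^{0.521}\rfloor,\quad q=n^{0.09},\quad\beta_0=n^{0.522},\quad\beta_1=q^2\beta_0,\quad\gamma=n^{-0.0001},\quad\sigma=\gamma/n,\quad\tau=1-1/n.$$

They satisfy

$$\beta_1^2\le nT,\quad \beta_1T^{3/2}\le n^{3/2},\quad T^2\beta_1=o(n^2),\quad q^{3/2}\beta_1=o(n),\quad T\sqrt q\,\beta_0/n=o(q).\tag{3}$$

Let $u_1,v_1,\dots,u_T,v_T$ be a uniformly random orthonormal frame in $\mathbb R^n$, and put $\omega_k=(u_k,v_k)$. Let $E_k$ be the orthogonal complement of $\omega_1,\dots,\omega_{k-1}$, with dimension $n_k$ and projection matrix $I_k$. Define $H_0=-I/\sqrt n$ and

$$Z_k=\frac{u_kv_k^T+v_ku_k^T}{\sqrt2},\qquad P_k=\frac{u_ku_k^T+v_kv_k^T}{\sqrt2},\qquad H_k=\frac{P_k-\sqrt2\,I_k/n_k}{\sqrt{1-2/n_k}}.$$

The $H_k$ and $Z_k$ together are orthonormal, and $P_k\pm Z_k\succeq0$. Let $\Pi_k$ be the projector on

$$\mathcal H_k=\operatorname{span}(H_0,\dots,H_{k-1})=\operatorname{span}(I,P_1,\dots,P_{k-1}).$$

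Let $G$ be a map on $\mathbb S^n$, independent of the frame, with independent standard Gaussian entries in an orthonormal basis. Put

$$S_k=\tau\sum_{l<k}Z_{l+1}\otimes H_l,\qquad M_k=(\mathrm{Id}-S_kS_k^*)^{1/2},\qquad U_k=S_k+\sigma M_kG\,\Pi_k^\perp,\qquad U=U_T.$$

With probability $1-o(1)$ we have $\|G\|\le1.9n$. Whenever $\|G\|\le2n$,

$$\|U\|\le1-1/(4n).\tag{4}$$

Indeed, put $s^2=1-\tau^2\ge1/n$ and apply $(\tau a+sw)^2\le(1-s^2/2)(a^2+2w^2)$ in each direction $Z_l$. This gives $\|UA\|^2\le(1-s^2/2)(\|\Pi_TA\|^2+8\gamma^2\|\Pi_T^\perp A\|^2)$.

The **hard problem** takes for $L$ the Cayley transform of $U$ if $\|G\|\le2n$, and $L=\mathrm{Id}$ otherwise.

For each $j$ we can write

$$U=S_j+M_jK_j,\qquad K_j=(S_T-S_j)+\sigma M_j^{-1}M_TG\,\Pi_T^\perp.\tag{5}$$

Here $K_j$ vanishes on $\mathcal H_j$, and its last term has norm at most $2\gamma$ when $\|G\|\le 2n$. Since $S_jS_j^*+M_j^2=\mathrm{Id}$, we also have

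$$\|S_jA+M_jw\|^2\le\|\Pi_jA\|^2+\|w\|^2.\tag{6}$$

A feasible point with little overlap with the later links has a large gap.

**LEMMA 2.** *Let $\|G\|\le2n$, $1\le j<T$ and $(X,Y)\in\mathcal F$. Suppose that $W=(X+Y)/2$ satisfies*

$$\|(\Pi_T-\Pi_j)W\|\le\gamma\|\Pi_j^\perp W\|.\tag{7}$$

*Then $\operatorname{Tr}(XY)\ge(1-o(1))\,n\,e^{-5j/\sqrt n}$.*

*Proof.* Put $B=(X-Y)/2=U(W-I)$, so that $\operatorname{Tr}(XY)=\|W\|^2-\|B\|^2$. Define

$$s_k=\langle W,P_k\rangle,\quad z_k=\langle B,Z_k\rangle,\quad \nu_k=\langle W,I_k\rangle,\quad \rho=\Big\|W-\sum_{k<j}s_kP_k\Big\|.$$

Positive semidefiniteness of $X$, $Y$ and $P_k\pm Z_k$ gives $|z_k|\le s_k$. Moreover $\|\Pi_j^\perp W\|\le\rho$ and $0\le\nu_j\le\sqrt n\rho$. By (7),

$$s_j\le|\langle H_j,W\rangle|+2\nu_j/n\le2\gamma\rho.$$

By (5) and (7), $B=S_j(W-I)+M_jw$ with $\|w\|\le3\gamma\rho$. Hence

$$\operatorname{Tr}(XY)\ge\rho^2+\sum_{k<j}s_k^2-\sum_{k\le j}z_k^2-\|w\|^2\ge(1-13\gamma^2)\rho^2.$$

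It remains to bound $\rho$. For $0\le k<j$ we have $z_{k+1}=\tau\langle H_k,W-I\rangle+e_k$, where $\sum|e_k|\le\sqrt{2j/n}\,\|w\|\le\gamma\rho$. Since $\sqrt{1-2/n_k}\le\tau$, this yields

$$\tau\sqrt n\le s_1+\nu_1/\sqrt n+|e_0|,\qquad s_k\le s_{k+1}+2\nu_k/n+|e_k|\quad(1\le k<j).$$

Put $\varphi_k=s_k+\nu_k/\sqrt n$. From $\nu_k=\nu_{k+1}+\sqrt2s_k$ we get $(1-2/\sqrt n)\varphi_k\le\varphi_{k+1}+|e_k|$. Therefore

$$\tau\sqrt n\,(1-2/\sqrt n)^j\le\varphi_j+\gamma\rho\le(1+3\gamma)\rho.\qquad\square$$

## 3. THE ALGORITHMS AND THEIR COMPLEXITY ANALYSIS

We begin with three technical lemmas about one link of the chain. They use the following standard facts [7, 18], in which $p\ge2$.

- The singular values of a $d\times d'$ standard Gaussian matrix, $d\ge d'$, lie within $\sqrt{d'}+x$ of $\sqrt d$, except with probability $2e^{-x^2/2}$.
- For $\xi$ uniform on the unit sphere of $\mathbb R^d$, $\|\langle a,\xi\rangle\|_p\le C\sqrt{p/d}\,\|a\|$ and $\|\xi^TA\xi-\operatorname{Tr}A/d\|_p\le Cp\|A\|/d$.
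- A 10-Lipschitz function of a uniform orthonormal pair in $\mathbb R^d$ is within $x$ of its mean, except with probability $2e^{-cdx^2}$.
- A polynomial $f$ of degree $k$ in independent standard Gaussians $g_i$ satisfies $\|f\|_p\le p^{k/2}\|f\|_2$. Also $\|\sum c_i(g_i^2-1)\|_p\le C(\sqrt p\,\|c\|+p\max|c_i|)$.

**LEMMA 3.** *Let $g_0,\dots,g_T$ be independent centered Gaussians in $\mathbb S^n$ with covariance $\Sigma$, and let $\Xi\in\mathbb S^n$. An observer receives $y_i\Xi+g_i$ for $i=1,2,\dots,T$, choosing each $y_i$ from the earlier observations subject to $\sum y_i^2\le\beta$. These observations can be simulated exactly in law, without knowledge of $\Xi$ or $\Sigma$, from*

$$O_0=\sqrt\beta\,\Xi+g_0,\qquad O_i=g_i\quad(1\le i\le T).\tag{8}$$

*Proof.* Keep a matrix $O'$ and a number $\alpha$, initially $O_0$ and $\sqrt\beta$. Write $y_i=\alpha\sin\phi$ and deliver $\sin\phi\,O'+\cos\phi\,O_i$. Then replace $O'$ by $\cos\phi\,O'-\sin\phi\,O_i$ and $\alpha$ by $\alpha\cos\phi$. By rotation invariance, given everything delivered, $O'$ remains Gaussian with mean $\alpha\Xi$ and covariance $\Sigma$. $\square$

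Fix a subspace $E\subset\mathbb R^n$ of dimension $d\ge0.9n$. Let $\omega=(u,v)$ be a uniform orthonormal pair in $E$, and form $Z$ and $H$ from it as in Section 2. Both lie in the space $\mathcal S$ of traceless symmetric matrices supported on $E$, of dimension $N'\ge N/2$. Since the orthogonal group of $E$ acts irreducibly on $\mathcal S$, both have mean zero and covariance $\Pi_{\mathcal S}/N'$.

For $\beta\in\{\beta_0,\beta_1\}$ we consider two laws of the data $O$ in (8):

- under $\mathsf P$, $\Xi=\tau Z$ and $\Sigma=\mathrm{Id}-\tau^2Z\otimes Z$;
- under $\mathsf Q$, $\Xi$ is $\sigma$ times a standard Gaussian and $\Sigma=\mathrm{Id}$.

In the next two proofs, $y=(\sqrt\beta,0,\dots,0)$.

**LEMMA 4.** *Every event $\mathcal B$ determined by $O$ satisfies*

$$\mathsf P(\mathcal B)\le(1+C\delta)\,\mathsf Q(\mathcal B)+Ce^{-q},\qquad\delta=\sqrt q\,\beta/n.$$

*Proof.* Let $\mathsf P_0$ be the standard Gaussian law of $O$. Let $m_x(y,z)=\sum_px^ph_p(y)h_p(z)$ be Mehler's kernel, where the $h_p$ are the orthonormal Hermite polynomials. Given $Z$, the density of $\mathsf P$ with respect to $\mathsf P_0$ is $\Lambda_Z=\prod_im_\tau(y_i,\langle O_i,Z\rangle)$. By Mehler's formula, for $0\le x<1$,

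$$\psi(x):=\prod_im_x(y_i,y_i)=(1-x^2)^{-(T+1)/2}e^{\beta x/(1+x)}\le(1-x)^{-2\beta}.\tag{9}$$

Write $\psi(x)=\sum c_px^p$, so that $c_p\ge0$. Let $\Lambda_p$ be the Hermite component of degree $p$ of $\mathbb E_Z\Lambda_Z$. Then

$$\|\Lambda_p\|_2^2=c_p\tau^{2p}\,\mathbb E\varrho^p,$$

where $\varrho=\langle Z,Z'\rangle$ and $Z'$ is an independent copy of $Z$. The odd components vanish.

We have $\varrho=\langle v,\langle u,u'\rangle v'+\langle u,v'\rangle u'\rangle$. Conditioning on $u,u',v'$ gives $\mathbb E\varrho^p\le(2p/n)^p$ for even $p$. It also shows that $|\varrho|$ is dominated by the modulus of a coordinate of a uniform unit vector in $\mathbb R^{d-1}$, whose density is proportional to $(1-x^2)^{(d-4)/2}$. Since $\beta=o(n)$,

$$\sum_{p>4q}\|\Lambda_p\|_2^2\le\mathbb E\big[\psi(|\varrho|);|\varrho|>\tfrac14\big]+2^{-4q}\,\mathbb Ee^{8\beta|\varrho|}\le e^{-cn}+3\cdot2^{-4q}\le e^{-2q}.$$

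For $4\le p\le4q$, taking $x=p/(p+2\beta)$ in (9) gives $c_p\le(3e\beta/p)^p$. Hence $\|\Lambda_p\|_q\le(6eq\beta/n)^{p/2}$, and these norms sum to $o(\delta)$ by (3). The remaining term is

$$\Lambda_2=\frac{\tau^2}2\sum_i(y_i^2-1)\Big(\frac{\|\Pi_{\mathcal S}O_i\|^2}{N'}-1\Big),$$

so $\|\Lambda_2\|_q\le C\delta$. Hölder's inequality and $x^{1-1/q}\le e(x+e^{-q})$ now give

$$\mathsf P(\mathcal B)\le(1+C\delta)\mathsf P_0(\mathcal B)+Ce^{-q}.$$

Under $\mathsf Q$ the only change from $\mathsf P_0$ is that $O_0$ has covariance $(1+\sigma^2\beta)\mathrm{Id}$. Except with $\mathsf P_0$-probability $e^{-q}$, we have $\|O_0\|^2\ge N-C\sqrt{Nq}$. On that event,

$$\log\frac{d\mathsf P_0}{d\mathsf Q}\le N\sigma^4\beta^2+C\sigma^2\beta\sqrt{Nq}\le C\delta.\qquad\square$$

A *test* is a 10-Lipschitz function $f$ on the orthonormal pairs in $E$. It is *violated* if $f(\omega)$ differs by more than $\gamma^3$ from its mean under the uniform law.

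**LEMMA 5.** *Let $O$ determine an event $\mathcal B$, at most $n$ tests, and a subspace $V\subset\mathbb S^n$ of dimension at most $2T$. Then*

(a) $\mathsf P\big(\text{a test is violated, or }\|\Pi_VH\|^2>\sigma^2\beta_1/2\big)\le3e^{-q}$;

(b) $\mathsf P\big(\mathcal B,\ \|\Pi_VH\|^2>\sigma^2\beta_0/2\big)\le\mathsf P(\mathcal B)/n+e^{-q}$.

*Proof.* Compare the law of $(\omega,O)$ with the product of the uniform law and $\mathsf P_0$. The density has second moment $\psi(\tau^2)\le n^{2\beta}$. Under the product law a test is violated with probability at most $2ne^{-cn\gamma^6}$. By the Cauchy-Schwarz inequality, this happens under $\mathsf P$ with probability at most $e^{-q}$.

Next, realize $O_i$ as $\tau O_i^\circ+\sqrt{1-\tau^2}\,g_i'$, where $O_i^\circ=y_iZ+g_i''-\langle g_i'',Z\rangle Z$ and $g_i',g_i''$ are independent standard Gaussians. We condition on $(O^\circ,g')$. We shall show that, outside a set of such data of probability $e^{-q}$, the conditional moments satisfy

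$$\|\Pi_VH\|_p\le Cp\sqrt T/n\qquad(2\le p\le q).\tag{10}$$

Since $\gamma^2\beta_0/T\ge n^{0.0008}$, Markov's inequality then gives (a) with $p=q$, and (b) with $p=10^4$.

*The conditional law of $u$.* Compress all matrices to $E$, and put $w_i=\sqrt2(I-vv^T)O_i^\circ v$. Given $v$, the remaining components of $O^\circ$ are independent of $(u,w)$. The law of $(u,w)$ is invariant under orthogonal maps of $v^\perp$, and $\langle w_i,u\rangle=y_i$. So, given $v$ and the data,

$$u=\bar u+\xi,\qquad\bar u=\sum_i\alpha_iw_i,\qquad\alpha=\Gamma^{-1}y,$$

where $\Gamma$ is the Gram matrix of the $w_i$. The vector $\xi$ is uniform on the sphere of radius $(1-\|\bar u\|^2)^{1/2}$ orthogonal to $v$ and to all $w_i$.

Call $v$ *typical* if the eigenvalues of $\Gamma$ lie within $C\sqrt{nT}$ of $d$ and $\sum_i(v^TO_i^\circ v)^2\le CT$. Unconditionally, $\Gamma-yy^T$ is a Wishart matrix with $d-2$ degrees of freedom, and the $v^TO_i^\circ v$ are independent standard Gaussians. By (3), $v$ is typical except with probability $e^{-T}$.

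Hence, outside a set of data of probability $e^{-q}$, two things hold. Every $O_i^\circ$ has spectral norm at most $C\sqrt n$, and $v$ is atypical with conditional probability at most $e^{-T/2}$. Atypical $v$ then contribute $O(n^{-2})$ to the two suprema below, so we estimate on typical $v$ only. There

$$|\alpha_0|\le C\sqrt\beta/n,\qquad\|(\alpha_i)_{i\ge1}\|\le C\sqrt{\beta T}/n^{3/2},\qquad\|\bar u\|^2\le C\beta/n.$$

Also, $\hat u=\sqrt2\alpha_0O_0^\circ v$ satisfies $\|\bar u-\hat u\|\le C\sqrt{\beta T}/n$.

*Linear forms.* Let $\ell=\sup_{\|a\|=1}\|\langle a,u\rangle\|_p$. The same supremum is obtained with $v$, because $Z$ is symmetric in $u$ and $v$. We have

$$\langle a,\bar u\rangle=\sqrt2\sum_i\alpha_i\big(\langle O_i^\circ a,v\rangle-(v^TO_i^\circ v)\langle a,v\rangle\big).$$

Separate the term $i=0$, and apply the Cauchy-Schwarz and Minkowski inequalities to the rest. For unit $a$ this gives

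$$\|\langle a,\bar u\rangle\|_p,\ \|\langle a,\hat u\rangle\|_p\le C\kappa\ell,\qquad\kappa=T\sqrt\beta/n=o(1).$$

Thus $\ell\le C\sqrt{p/n}+o(1)\ell$, and so $\ell\le C\sqrt{p/n}$. Summing over the rows of a matrix $A$, we obtain

$$\|A\bar u\|_p,\ \|A\hat u\|_p\le C\kappa\sqrt{p/n}\,\|A\|.\tag{11}$$

*Quadratic forms.* Let $\ell'$ be the supremum of $\|\mathcal L(uu^T-I/d)\|_p$ over linear maps $\mathcal L$ with norm at most $1$ and rank at most $2T$. Again $v$ gives the same supremum. Write $\mathcal L=(\langle A_k,\cdot\rangle)_k$, with $\sum\|A_k\|^2\le2T$. We split $uu^T-I/d$ into five terms.

1. The term $\xi\xi^T-\mathbb E[\xi\xi^T\mid v]$ contributes at most $Cp\|A_k\|/n$ to coordinate $k$.
2. The term $\bar u\xi^T+\xi\bar u^T$ obeys the same bound, by (11).
3. So does $\bar u\bar u^T-\hat u\hat u^T$. Its coordinate $k$ is at most $\|\bar u-\hat u\|\,\|A_k(\bar u+\hat u)\|$, and we apply (11) and $\beta T^{3/2}\le n^{3/2}$.
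4. The term $\mathbb E[\xi\xi^T\mid v]-I/d$ has norm at most $C(\sqrt T/n+\beta/n^{3/2})\le C\sqrt T/n$.
5. The term $\hat u\hat u^T$ contributes at most $C(\beta/n)(\ell'+d^{-1/2})$ in total, since $X\mapsto\mathcal L(O_0^\circ XO_0^\circ)$ has norm at most $Cn$ and rank at most $2T$.

Therefore $\ell'\le Cp\sqrt T/n+o(1)\ell'$. Finally, $H$ is a multiple, by a factor at most one, of $(uu^T-I/d)+(vv^T-I/d)$. This proves (10). $\square$

### 3.1. The Algorithm

The lower bound applies to every method of the following form.

> **Generic Newton-system algorithm for (SDLCP)**
>
> **Input:** $n$, $Q$, and a source of random coins.
>
> **for** at most $t$ iterations **do**
>
> - from the coins and all earlier answers, choose an admissible pair $(\Phi,\Psi)$ and a list of right-hand sides $R$;
> - receive the exact solution of (1) for each $R$.
>
> **Output:** a pair $(X,Y)$ computed in any way from the input and the answers.

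We assume that $t$ and the total number of right-hand sides are at most $n^{0.52}$. We regard $Q$ as obtained in an additional iteration, numbered $0$, which evaluates $L(I)$. A run that ends early is completed by empty iterations.

### 3.2. Complexity analysis

We first study a game in which $U$ is accessed through products. In round $k=1,\dots,T$, a randomized player submits some matrices $A$ and at most $n$ tests on $E_k$. The player then receives the products $UA$ and the pair $\omega_k$. At most $T$ matrices are submitted in all.

Let $V_k$ be spanned by $\mathcal H_k$ and the matrices submitted in rounds $1,\dots,k$. Round $k$ is *good* if $\omega_k$ violates none of its tests and $\|\Pi_{V_k}H_k\|^2\le\sigma^2\beta_1/2$.

**THEOREM 6.** *For every player, all rounds are good with probability $1-o(1)$. In that case*

$$\|(\Pi_T-\Pi_k)x\|\le\gamma T^{-1/2}\|\Pi_k^\perp x\|\qquad(x\in V_k,\ 1\le k\le T).\tag{12}$$

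*Proof.* Inequality (12) follows from $\Pi_k^\perp x\in V_l$ for $l\ge k$, together with $T^2\beta_1\le n^2$.

Fix the player's coins. For $j\le l$, let $\lambda(j,l)$ be the squared norm of the projection of $H_l$ on $V_j+\mathcal H_l$. It is nondecreasing in $j$.

*Rule $k$* stops the game in the first round $j\le k$ in which a test is violated, or in which $\lambda(j,l)>\sigma^2\beta_1/2$ for some $l\in[j,k]$. The products of that round are not delivered. The stop is *heavy* if $\lambda(j,k)>\sigma^2\beta_0/2$.

Let $f_k$ and $g_k$ be the probabilities of a stop and of a heavy stop under rule $k$, when products are computed with $U_k$. Let $f_k'$ and $g_k'$ be the same probabilities when products are computed with $U_{k+1}$. We have $f_0'=0$, and we must show that $f_T=o(1)$.

*Changing the map.* Condition on $\omega_1,\dots,\omega_k$. Both $U_k$ and $U_{k+1}$ then equal the known map $S_k$ on $\mathcal H_k$. As long as $\lambda(j,k)\le\sigma^2\beta/2$, successive elimination reduces the submitted matrices, modulo $\mathcal H_k$, to matrices $e_i+\sigma y_iH_k$ with $e_i$ orthonormal and orthogonal to $\mathcal H_{k+1}$. Since

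$$\lambda(j,k)=\frac{\sigma^2\|y\|^2}{1+\sigma^2\|y\|^2},$$

we have $\|y\|^2\le\beta$. After multiplication by $(\sigma M_k)^{-1}$, the products under $U_k$ and $U_{k+1}$ are respectively

$$y_i\,\sigma GH_k+Ge_i\qquad\text{and}\qquad y_i\,\tau Z_{k+1}+(\mathrm{Id}-\tau^2Z_{k+1}\otimes Z_{k+1})^{1/2}Ge_i.$$

Each $Ge_i$ is a standard Gaussian, independent of the past, of $GH_k$ and of $\omega_{k+1}$. By Lemma 3, the two games are the same function of data $O$, with law $\mathsf Q$ or $\mathsf P$ respectively. For $\mathsf P$ this holds jointly with $\omega_{k+1}$.

The budget $\beta_1$ suffices to run the game under rule $k$. The budget $\beta_0$ suffices to recognize a stop that is not heavy. With $\delta=\sqrt q\,\beta_0/n$, Lemma 4 gives

$$f_k'-g_k'\le(1+C\delta)(f_k-g_k)+Ce^{-q},\qquad g_k'\le2g_k+Ce^{-q}.$$

*Changing the rule.* Play with $U_{k+1}$ under rule $k$. Let $j$ be the stopping round, or $k+1$ if there is no stop. Apply Lemma 5 to $V=V_j+\mathcal H_{k+1}$, to the tests of round $k+1$ if it is reached, and to the event of a stop. Outside the event in Lemma 5(a), rules $k$ and $k+1$ stop in the same round or not at all. Hence

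$$f_{k+1}\le f_k'+3e^{-q},\qquad g_{k+1}\le f_k'/n+4e^{-q}.$$

Combining the four inequalities gives $f_{k+1}'\le(1+C\delta)f_k'+Ce^{-q}$. By (3), $f_T\le CTe^{CT\delta-q}=o(1)$. $\square$

We now return to the algorithm of Section 3.1, with its systems in the form (2). Put $\zeta=n^{-C_0}$ and let $J$ be an integer. The absolute constant $C_0\ge10$ is fixed in Lemma 8, and $J$ is then taken large in terms of $C_0$.

For a sequence $h=(h_1,h_2,\dots)$ in $\mathbb S^n$ we define the *$h$-run* of the algorithm. It maintains a subspace $\mathcal K$, initially zero, and a linear map $\hat U$ that vanishes on $\mathcal K^\perp$. In iteration $s=0,\dots,t$, with $j=sJ+1$, it performs four steps.

1. Adjoin $H_0,\dots,H_{j-1}$ to $\mathcal K$, recording $\hat UH_l=\tau Z_{l+1}$.
2. Put $\Theta=\Pi_{\mathcal K}^\perp(\mathrm{Id}-D\hat U)^{-1}$ and $D'=\Theta D$. Let $\mathcal X$ be the span of the vectors $\Theta r$, and obtain an orthonormal basis $(x_i)$ by Gram-Schmidt.
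3. Solve $a_i^0=x_i+D'b_i^0$, $b_i^0=Ua_i^0$. Put $b_i=b_i^0+\zeta h_i$ and $a_i=x_i+D'b_i$.
4. If $\Theta r=\sum c_ix_i$, put $b=\sum c_ib_i$ and answer $A=(\mathrm{Id}-D\hat U)^{-1}(Db+r)$, $B=\hat UA+b$. Then adjoin the $a_i$ to $\mathcal K$, recording $\hat Ua_i=b_i$.

The index $i$ continues through all iterations, and $D_i'$ denotes the corresponding $D'$. A run is abandoned if a step is undefined. If $h=0$ and $\|U\|<1$, then $\hat U=U\Pi_{\mathcal K}$ throughout, and the answers are the exact solutions of (2).

Given the frame and the coins, the *transcript* $(b_i)$ determines all $x_i,D_i',a_i$ and the output. A complete transcript is *regular* if the output satisfies (7) with $j=(t+1)J+1$, and

$$\|D_i'\|\le8n,\qquad\|a_i\|,\|b_i\|\le2,\qquad\Big\|\Pi_T^\perp\sum c_ia_i\Big\|\ge\tfrac12\|c\|\quad\text{for all }c.\tag{13}$$

We record a consequence of (13). Suppose that $\|G\|\le2n$, and that (13) and $\|b_i-b_i^0\|\le2n\zeta$ hold in the earlier iterations. The map $\Upsilon=\hat U-U\Pi_{\mathcal K}$ vanishes on $\mathcal H_j$ and sends $a_i$ to $(\mathrm{Id}-UD_i')(b_i-b_i^0)$. Hence $\|\Upsilon\|\le n^3\zeta$. On $\mathcal K^\perp$, the inverse of $\mathrm{Id}-D'U$ is $\Pi_{\mathcal K}^\perp(\mathrm{Id}-D(U+\Upsilon))^{-1}$. So (4) gives, in the current iteration,

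$$\|(\mathrm{Id}-D\hat U)^{-1}\|\le8n,\qquad\|(\mathrm{Id}-D'U)^{-1}|_{\mathcal K^\perp}\|\le8n,\qquad\|(\mathrm{Id}-UD')^{-1}\|\le65n^2.\tag{14}$$

**LEMMA 7.** *If the $h_i$ are independent standard Gaussians, the $h$-run has a regular transcript with probability $1-o(1)$.*

*Proof.* We let a player imitate the run. Consider one iteration, and put $j'=j+J$. After round $j$ the player can perform steps 1 and 2. For $x\in\mathcal X$ define $x^{(\nu)}=(D'U)^\nu x$. The player submits $x_i^{(\nu)}$ in round $j+1+\nu$, for $0\le\nu\le J-2$, and uses

$$\tilde b_i=\sum_{\nu\le J-2}Ux_i^{(\nu)}$$

in place of $b_i^0$ in step 3. The resulting $a_i$ are submitted in round $j'$. At the end, $W=(X+Y)/2$ is submitted in round $(t+1)J+1$. This takes fewer than $T$ rounds and matrices. The tests are specified below.

Assume that all rounds are good, $\|G\|\le2n$, and all $\|h_i\|\le n$. By Theorem 6 this has probability $1-o(1)$. We prove (13) and $\|\tilde b_i-b_i^0\|\le\zeta^2$ by induction over the iterations. Put $\Omega=\Pi_{j'}-\Pi_j$.

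*Step 1: $\|\Omega x\|=O(\gamma)\|x\|$ for $x\in\mathcal X$.* Let $\hat U_0$ be the map recorded just before $H_{j-1}$ is adjoined. It is known before round $j$, and the range of $\hat U-\hat U_0$ is spanned by $\tau Z_j-\hat U_0H_{j-1}$. The resolvent identity gives

$$\mathcal X\subset\mathcal X_0+\mathbb R\,FZ_j.$$

Here the subspace $\mathcal X_0$, of dimension at most $T$, and the linear map $F$ are known before round $j$. We may take the range of $F$ orthogonal to $\mathcal X_0$, and its domain to be the traceless matrices on $E_j$.

Let $\Pi'$ project on the leading $\lceil\gamma^2N\rceil$ right singular vectors of $F$, and let $\sigma_*$ be the smallest of their singular values. Put $F_2=F(\mathrm{Id}-\Pi')$ and $\mathcal Y=\mathcal X_0+\operatorname{range}(F\Pi')$. In round $j$ the player submits the tests

$$\|\Pi_{\mathcal Y}H_j\|^2,\qquad\|\Pi'Z_j\|^2,\qquad\langle H_j,F_2Z_j\rangle/\sigma_*,$$

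omitting the last if $\sigma_*=0$. Their means are $O(\gamma^2)$, at least $\gamma^2$, and zero. The last mean vanishes because $v_j\mapsto-v_j$ changes the sign of $Z_j$ and preserves $H_j$.

For $x=x_0+\alpha FZ_j$ with $x_0\in\mathcal X_0$, we have $\|x\|\ge|\alpha|\sigma_*\|\Pi'Z_j\|\ge|\alpha|\sigma_*\gamma/2$. Also $x=\Pi_{\mathcal Y}x+\alpha F_2Z_j$. Therefore

$$|\langle H_j,x\rangle|\le C\gamma\|x\|+|\alpha|\sigma_*\gamma^3=O(\gamma)\|x\|.$$

The components along $H_l$, $l>j$, are bounded by (12), since $\mathcal X\subset V_{j+1}$.

*Step 2: $\tilde D=D'M_j$ has norm at most $2$.* Given $w$, solve $A=D(\hat UA+M_jw)$, so that $\tilde Dw=\Pi_{\mathcal K}^\perp A$. By (5),

$$\hat UA+M_jw=S_jA+M_j\big(w+K_j\Pi_{\mathcal K}A+M_j^{-1}\Upsilon A\big).$$

We have $\|D\|\le1$, $\|M_j^{-1}\|\le\sqrt n$, $\|A\|\le8n\|w\|$ and $\mathcal K\subset V_j$. So (6) and (12) give

$$\|\Pi_j^\perp A\|\le(1+o(1))\|w\|+3\gamma\|\Pi_j^\perp A\|.$$

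The claim follows because $\mathcal H_j\subset\mathcal K$.

*Step 3: the series converges rapidly.* For $j\le l<j'$ and $j<l'\le j'$, the player submits the test $\langle H_l,\tilde DZ_{l'}\rangle/\max(1,\|\tilde D\|)$ in round $\max(l,l')$. Each has mean zero. Hence $\|\Omega\tilde D(S_{j'}-S_j)\|\le2J\gamma^3\le\gamma$.

For $\nu\le J-2$ we have $x^{(\nu+1)}=\tilde DK_jx^{(\nu)}$. By (5) and (12), $K_jx^{(\nu)}$ differs from $(S_{j'}-S_j)x^{(\nu)}$ by at most $3\gamma\|x^{(\nu)}\|$. Consequently

$$\|\Omega x^{(\nu+1)}\|\le7\gamma\|x^{(\nu)}\|,\qquad\|x^{(\nu+1)}\|\le2\|\Omega x^{(\nu)}\|+6\gamma\|x^{(\nu)}\|.$$

With Step 1, this yields $\|x^{(\nu)}\|=O(\gamma^{\lceil\nu/2\rceil})\|x\|$ for $\nu\le J-1$. The truncated series has residual $x_i^{(J-1)}$. By (14), $\|\tilde b_i-b_i^0\|\le\zeta^2$ when $J$ is large enough.

*Step 4: (13) is preserved.* The bound on $D'$ follows from (14). Within one iteration, Step 3 gives $\|\sum c_i(a_i-x_i)\|=O(\gamma)\|c\|$, and the bounds on $a_i$ and $b_i$ follow.

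For a combination $\sum c_ia_i$ over all iterations so far, let $\alpha_s$ be the part from iteration $s$. These parts are pairwise orthogonal, so their sum has norm $(1+O(\gamma))\|c\|$. With $\Omega$ and $j'$ belonging to iteration $s$,

$$\Pi_T\alpha_s=\Omega\alpha_s+(\Pi_T-\Pi_{j'})\alpha_s.$$

The first terms have norms $O(\gamma)\|\alpha_s\|$ and are orthogonal for different $s$. The second terms have norms at most $\gamma T^{-1/2}\|\alpha_s\|$ by (12). Thus $\|\Pi_T\sum\alpha_s\|=O(\gamma)\|c\|$, which completes the induction.

Condition (7) follows from (12), so the player's transcript is regular. Finally, Gaussians with covariance $\zeta^2\mathrm{Id}$ whose means differ by at most $\zeta^2$ are within $\zeta$ in total variation. Coupling step by step, the player's transcript and that of the $h$-run agree with probability $1-T\zeta-o(1)$. $\square$

**LEMMA 8.** *The $0$-run has a regular transcript with probability $1-o(1)$.*

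*Proof.* Fix the frame, the coins, a sequence $h$ with all $\|h_i\|\le n$, and a regular transcript $b$. Put $b_i^0=b_i-\zeta h_i$ and $a_i^0=a_i-\zeta D_i'h_i$. Let $\mathcal G_h$ be the affine space of those $G$ for which $Ua_i^0=b_i^0$ for all $i$, that is,

$$G\,\Pi_T^\perp a_i^0=(\sigma M_T)^{-1}(b_i^0-S_Ta_i^0).$$

For $\|G\|\le2n$, the $h$-run produces $b$ exactly when $G\in\mathcal G_h$, and then (14) holds.

With the earlier answers fixed, the derivative of $b_i^0-Ua_i^0$ with respect to $b_i$ is $\mathrm{Id}-UD_i'$. Apply the coarea formula to $b_1,b_2,\dots$ in turn. On the event $\|G\|\le\theta n$, with $\theta\le2$, the transcript has at $b$ the density

$$p_{h,\theta}(b)=\frac{c_*}{(\det\Gamma_h)^{N/2}}\int_{\mathcal G_h\cap\{\|G\|\le\theta n\}}\prod_i\big|\det(\mathrm{Id}-UD_i')\big|\;e^{-\operatorname{Tr}(G^*G)/2}\,dG.$$

Here $\Gamma_h$ is the Gram matrix of the $\Pi_T^\perp a_i^0$, and $c_*$ does not depend on $h$. The successive application requires no continuity of the algorithm.

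By (13), $\Gamma_0\succeq I/4$. Hence a rotation within $n^C\zeta$ of the identity carries the span of the $\Pi_T^\perp a_i^0$ to that of the $\Pi_T^\perp a_i$. Together with a translation, it gives an isometry $\mathcal G_h\to\mathcal G_0$ that moves each $G$ with $\|G\|\le2n$ by at most $n^C\zeta$.

By (13) and (14), this changes the Gram factor, the product of determinants and the Gaussian weight by factors $1+O(n^C\zeta)$. The exponent $C$ does not depend on $C_0$. Choosing $C_0$ large gives

$$p_{0,2}(b)\ge(1-o(1))\,p_{h,1.9}(b).$$

Integrate over regular transcripts, average over $h$, the frame and the coins, and apply Lemma 7. $\square$

### 3.3. Iteration bounds

**THEOREM 9.** *There is an absolute constant $C$ with the following property. Consider any randomized algorithm as in Section 3.1, with at most $t\le n^{0.52}$ iterations and at most $n^{0.52}$ right-hand sides in total. On the hard problem, with probability $1-o(1)$, its output either lies outside $\mathcal F$ or satisfies*

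$$\operatorname{Tr}(XY)\ge\tfrac34\,n\,e^{-Ct/\sqrt n}.$$

*Proof.* If $\|G\|\le2n$, the $0$-run is the true run. By Lemma 8, with probability $1-o(1)$ its output satisfies (7) with $j=(t+1)J+1$. Lemma 2 gives the claim with $C=5J$. $\square$

**THEOREM 10.** *Let $n$ be sufficiently large, let $m\ge1$ be an integer, and suppose that*

$$0<\epsilon\le n/2,\qquad m\log(n/\epsilon)\le n^{1/50}.$$

*Consider randomized Newton-system algorithms with at most $m$ right-hand sides per iteration. Require that, for every problem satisfying Hypotheses 1 and 2, the output lie in $\mathcal F$ and have gap at most $\epsilon$ with probability at least $1/2$. The least possible worst-case number of iterations is*

$$\Theta\Big(\sqrt n\,\log\frac{n\mu^0}\epsilon\Big),\qquad\mu^0=1,$$

*with absolute implied constants.*

*Proof.* Suppose that $t\le\sqrt n\log(n/\epsilon)/(2C)$, with $C\ge1$ from Theorem 9. Then $mt\le n^{0.52}$, and

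$$\tfrac34\,n\,e^{-Ct/\sqrt n}\ge\tfrac34\sqrt{n\epsilon}>\epsilon.$$

So the success probability on the hard problem is $o(1)$. It is therefore below $1/2$ for some fixed monotone $L$.

For the upper bound, use the deterministic algorithm of [1] with update parameter $n^{-1/2}$, proximity threshold $1$ and accuracy $\epsilon/2$. By [1, Theorem 11], it solves $O(\sqrt n\log(2n/\epsilon))$ NT systems, each with one right-hand side. It ends at a feasible point with $n\mu<\epsilon/2$ and proximity at most $1$. The gap there is at most $\mu(\sqrt n+2)^2\le\epsilon$. $\square$

**REMARK 11.** Exact feasibility of the output is not essential. Suppose that $X,Y\succeq0$ have gap $g$, and that $\|Y-L(X)-Q\|\le\eta<1/2$. One more evaluation of $L$ gives the feasible pair $X'=(X+\eta I)/(1+\eta)$, $Y'=L(X')+Q$, for which $Y\preceq(1+\eta)Y'\preceq Y+2\eta I$. By monotonicity its gap $g'$ satisfies

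$$g'\le g+2\eta\operatorname{Tr}(X'+Y')\le g+2\eta(n+g').$$

Theorem 9 therefore also bounds $(g+2\eta n)/(1-2\eta)$ from below.

## 4. CONCLUSION AND FUTURE RESEARCH

For large $n$ and relative accuracies between $\exp(-n^{1/50})$ and $1/2$, the monotone SDLCP requires $\Theta(\sqrt n\log(n\mu^0/\epsilon))$ Newton systems, even when randomization is allowed. In this range no choice of scalings, directions, step sizes or random probes improves the small-update algorithm by more than a constant factor in the worst case. The result is asymptotic, and we have not optimized the constants or the exponent $1/50$.

Three questions are not settled here. The first is the randomized complexity at higher accuracy. The second is whether the same tight bound holds for systems that also involve the adjoint of $L$. The third is whether it holds for skew-symmetric $L$, which corresponds to linear semidefinite programming; our imitation of a Newton system uses the strict contraction of $U$.
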